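# Mining Frequent Linked Queries of Bounded Arity: θ-Subsumption Is Polynomial in the Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that search a relational database for frequent first order queries use θ-subsumption to recognize queries with the same meaning. Because this test is NP-complete, it is commonly avoided by restricting the shape of queries or by changing their meaning. We consider the task of listing all frequent linked queries with at most $k$ atoms, one for each equivalence class, over predicates of bounded arity and without mode restrictions. If there are $N$ classes, we show that θ-subsumption between these queries can be decided in time polynomial in $k$ and $N$. For a fixed absolute support threshold, we obtain a complete mining algorithm that runs in output-quasi-polynomial time, counting included, and in output-polynomial time on databases of polylogarithmic degree. The same bounds hold for every threshold once $k$ is at least twice the size of the smallest frequent query outside an explicit degenerate family. Some such condition is needed: unless P = NP, no output-polynomial algorithm covers all thresholds and all $k$, even for bounded degree. Under the Exponential Time Hypothesis, our quasi-polynomial exponent is optimal up to a factor $\log\log N$.

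## 1. Introduction

The APRIORI algorithm finds all frequent item sets in time polynomial in the size of the database and the number of item sets found (Agrawal et al., 1996). WARMR carries the same search over to databases with several tables, by replacing item sets with first order queries (Dehaspe and De Raedt, 1997). In this step the guarantee is lost. Both counting a query and comparing two queries amount to θ-subsumption, which is NP-complete (Kietz and Lübbe, 1994).

Nijssen and Kok (2001) singled out the comparison of queries as the main source of inefficiency, and built FARMER without it. They proved that FARMER and WARMR agree for a restricted bias. For richer biases they proposed *object identity*, under which distinct variables must take distinct values. They also noticed that both algorithms miss some frequent queries, and asked how the two approaches compare when the bias is unrestricted. Behind this lies a more basic question: how much does it cost to find *every* frequent query, exactly once, with its usual logical meaning?

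We answer this question for predicates of bounded arity and the bias that admits all linked queries. Let $N$ be the number of inequivalent frequent queries with at most $k$ atoms, and let $n$ be the size of the database.

- Any two of these queries can be tested for θ-subsumption in time $(kN)^{O(1)}$. This holds for every database and every threshold.
- For a fixed absolute threshold, all $N$ queries can be listed in time $(nkN)^{O(1)}d^{O(\log N/\log\log N)}$, where $d$ bounds the number of facts in which one value occurs. For bounded $d$ this is polynomial. Under object identity, the same task has no output-polynomial algorithm unless P = NP.
- For arbitrary thresholds there is one additional factor, which we show to be unavoidable unless P = NP. It is needed even when all frequent reduced queries are trees, for which θ-subsumption is easy.

The upper bounds rest on a combinatorial theorem. Outside a degenerate family, every query $Q$ has $h^{(1-o(1))h}$ inequivalent generalizations with at most $|Q|+h$ atoms, uniformly in $Q$. Generalizations of a frequent query are frequent. As a result, a query that is difficult to test can only be frequent if the output is large enough to pay for the test.

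The paper has the following plan. Section 2 gives definitions, reviews earlier work and states the main theorem. Section 3 describes the algorithm, which we call REAPER. Section 4 proves its correctness and running time. Section 5 contains the lower bounds, and Section 6 concludes.

## 2. Frequent Queries

All predicates have arity between $1$ and $r$, for a fixed $r\ge2$. Constants hidden in $O(\cdot)$ depend only on $r$.

We write the head $key(X)$ as one of the atoms of a query. A constant $c$ is written as a variable $Y$ together with an atom $c(Y)$. The predicate $key$ and the predicates that stand for constants are called *names*. If a column is only meant to be used with constants, the constant can instead be made part of the predicate, as in $prop_1(Y)$ for $user\_prop(Y,1)$.

The *graph* of an atom set has the atoms and the variables as nodes. For each argument position of an atom, it has an edge from that atom to the variable in that position. Words such as tree, cycle and distance refer to this graph. A repeated argument gives a cycle of length two.

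**Definition 1** *A query is a finite set of atoms over variables that contains $key(X)$ and is linked, that is, has a connected graph. Each name occurs at most once, and no variable has two names. The size $|Q|$ is the number of atoms, names included. A subquery is a subset that is itself a query.*

A query $P$ *subsumes*, or generalizes, a query $Q$ if $P\theta\subseteq Q$ for some substitution $\theta$. We then write $P\succeq Q$. Queries that subsume each other are *equivalent*, and a query is *reduced* if it is not equivalent to a proper subquery. We use the following standard facts (Plotkin, 1969; Hell and Nešetřil, 2004).

- Every query $Q$ has a reduced subquery of the form $Q\rho$, where $\rho$ fixes all variables of that subquery.
- Equivalent reduced queries are equal up to renaming.
- A substitution of a reduced query into itself is an automorphism.

A *database* $D$ consists of ground facts and a set of key values. It includes the fact $c(c)$ for each constant $c$ that queries may use. The *support* of $Q$ is the number of key values $\tau$ for which some substitution maps $Q$ into $D\cup\{key(\tau)\}$. A query is *frequent* if its support is at least a given integer $s\ge1$. We assume that $\{key(X)\}$ is frequent.

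Given $D$, $s$ and $k\ge2$, the task is to output one reduced query from every equivalence class of frequent queries with at most $k$ atoms. We write $N$ for the number of these classes and $n\ge2$ for the size of $D$, including its list of predicates. The *degree* $d\ge2$ is an upper bound on the number of facts in which one value occurs. We put
$$\lambda=\frac{\log(N+4)}{\log\log(N+4)}.$$
An algorithm is *output-polynomial* if it takes time $(nkN)^{O(1)}$.

### 2.1 Efficiency

Earlier guarantees restrict the shape of the patterns. A query that is a tree can be matched against any atom set in polynomial time (Yannakakis, 1981), and Hoekx and Van den Bussche (2010) mine tree queries in graphs. Ramon et al. (2011) enumerate conjunctive queries of bounded treewidth without equivalent duplicates. For subgraph isomorphism, the graph version of object identity, mining takes incremental polynomial time on graphs of bounded treewidth (Horváth and Ramon, 2010). On general graphs it is not output-polynomial unless P = NP (Horváth et al., 2007). Kimelfeld and Kolaitis (2014) study the effect of a fixed threshold on mining maximal frequent subgraphs.

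When queries are considered one at a time, such restrictions are necessary. Under a standard complexity assumption, a class of queries of bounded arity can be evaluated in polynomial time only if its reduced forms have bounded treewidth (Grohe, 2007). We make no assumption on width. Instead we prove that the size of the output limits the width. The general idea of paying for difficult objects with many easy ones appears in Goldberg (1992).

It is known that many intervals of the homomorphism order contain every countable partial order (Fiala et al., 2017; Hubička et al., 2022). Like those results, our construction uses the classical device of replacing the edges of a graph by gadgets (Hell and Nešetřil, 2004). What we need in addition is a count of generalizations in terms of the number of *added* atoms, independent of the size of the original query.

### 2.2 Thin and thick queries

FARMER does not apply a mode twice to the same input. A closely related operation, due to Stallings (1983) for labelled graphs, identifies the degenerate queries.

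**Definition 2** *A folding step takes two atoms with the same predicate and the same variable at some position, and unifies them. The fold $F(Q)$ is the atom set obtained when no further step is possible.*

Any substitution of $Q$ into an atom set that admits no folding step must make all these identifications. Hence the fold does not depend on the order of the steps, up to renaming. For the same reason, a substitution of $P$ into $Q$ induces one of $F(P)$ into $F(Q)$.

**Definition 3** *A query $Q$ is thin if one of the following holds:*

1. *all its atoms are unary;*
2. *$F(Q)$ is a tree with at most two atoms;*
3. *$F(Q)$ is a tree with three atoms, and $X$ occurs in no atom of $Q$ of arity three or more.*

*Otherwise $Q$ is thick.*

Thinness can be tested in polynomial time. It depends only on the fold and on whether $X$ occurs in an atom of arity three or more.

Queries of the first kind are item sets. Another family of thin queries is that of the *zigzags*. A zigzag consists of $key(X)$, a path $X=x_0,\dots,x_\ell$ of $\ell\ge1$ atoms with the same binary predicate, and one final atom. Consecutive path atoms have their common variable at the same position. The final atom contains $x_\ell$ once, and its other arguments are distinct new variables.

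**Example 1** Nijssen and Kok (2001) observe that WARMR misses the query
$$key(X),\ tr\_user(X,Y),\ prop_1(Y),\ tr\_user(X,Z),\ prop_2(Z).$$
Its first four atoms form a thin query. The whole query is thick, as its fold has four atoms.

Let $m$ be the least size of a frequent thick query. If there is none with at most $k$ atoms, let $m=k$. For instance, $m\le5$ whenever a query like that of Example 1 is frequent.

**Theorem 4** *For predicates of bounded arity, one reduced query from every equivalence class of frequent linked queries with at most $k$ atoms can be listed in time*
$$\bigl(nkN\cdot\min\{2^m,n^s\}\bigr)^{O(1)}\cdot d^{O(\lambda)}.$$
*If $s$ is fixed, or $m=O(\log n)$, or $k\ge2m$, this is $(nkN)^{O(1)}d^{O(\lambda)}$. If moreover $d\le(\log n)^{O(1)}$, it is $(nkN)^{O(1)}$.*

## 3. REAPER

REAPER alternates between generating candidates and counting them. We describe counting first, since the same procedure is used to test θ-subsumption.

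### 3.1 Counting

The *layer* $L_i$ of a query consists of the nodes at distance $i$ from $X$. The graph is bipartite, so edges only join consecutive layers.

A *mapping* of a layer sends variables to values, and atoms to facts with the same predicate. Mappings of two consecutive layers are *consistent* if they respect all edges between those layers. Figure 1 decides whether $Q$ holds for the key value $\tau$. If it does, a substitution is found by tracing back through the tables $S_i$.

```
Count(Q, τ)
  S_0 := { X ↦ τ }
  for each further layer L_i, in order, do
    S_i := the mappings of L_i consistent with some member of S_(i-1)
  return true if the last table is not empty
```

Figure 1: The counting algorithm.

### 3.2 Search

The thin queries are listed directly. The thick queries are reached from a set of starting points, which we call seeds.

#### 3.2.1 Seeds

**Definition 5** *A plan is a sequence $e_1=key(X),e_2,\dots,e_j$ of distinct atoms that form a query, with variables numbered by first appearance, such that:*

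- *every atom after the first contains an earlier variable;*
- *all but at most $r+5$ atoms are plain.*

*Here $e_i$ is plain if its arguments are distinct, exactly one of them occurs earlier, and that one first occurs in $e_{i-1}$. A seed is a plan with at most $k$ atoms that is frequent and thick, and is thin without its last atom.*

The query of Example 1, in the order given, is a seed if it is frequent and $k\ge5$. Theorem 16 shows how the seeds are computed.

#### 3.2.2 Candidate generation

A *bridge* over a query $C$ is a sequence of distinct atoms outside $C$. Its first atom contains a variable of $C$. Each later atom contains a variable that occurs earlier in the bridge but not in $C$. New variables are numbered by first appearance.

The algorithm is given in Figure 2. Unlike WARMR, it keeps extending a bridge even if the query built so far is equivalent to one found earlier.

```
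Reaper
  1. list the frequent item sets with APRIORI
     count all zigzags and all thin queries with at most three atoms,
       as far as they have at most k atoms
     reduce the frequent ones and remove duplicates
  2. L := empty list
     for each seed T do Insert(T)
  3. for each C in L, including those added during this step, do
     (a) for each query P obtained by identifying two variables of C do
           if P is frequent then Insert(P)
     (b) grow the bridges B over C atom by atom, as long as C ∪ B is a
         frequent query with at most k atoms; for each do Insert(C ∪ B)
  4. output the queries of step 1 and those in L

Insert(P)
  reduce P, and add the result to L unless L has an equivalent query
```

Figure 2: The REAPER algorithm.

## 4. REAPER vs θ-subsumption

We prove Theorem 4 in four steps.

1. We describe the thin queries, and show that the thickness of a query is witnessed by a bounded number of shortest paths.
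2. We show that a thick query has very many generalizations that are only slightly larger. It follows that $k-m$ is small compared with $N$.
3. We deduce that a frequent thick query has few atoms outside those shortest paths. This bounds the cost of counting and of θ-subsumption.
4. We show that REAPER finds every class and examines polynomially many candidates.

Throughout we write
$$b=k-m+2.$$

### 4.1 The shape of thin and thick queries

**Theorem 6** *(a) The fold of a tree is a tree. (b) If $P\succeq Q$ and $F(Q)$ is a tree, then the induced map from $F(P)$ to $F(Q)$ is injective. (c) Every query that subsumes a thin query is thin.*

**Proof** In a tree, a folding step merges two branches at a common variable and leaves a tree. This gives (a).

For (b), consider two edges at one node of $F(P)$. At an atom they have different positions. At a variable they differ in predicate or in position, since no folding step is possible. So they have different images. A path in $F(P)$ is therefore mapped to a walk that never uses an edge twice in succession. In a tree such a walk cannot be closed. As $F(P)$ is connected, the map is injective.

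For (c), let $P\succeq Q$ with $Q$ thin. If $Q$ has only unary atoms, so has $P$. Otherwise $F(P)$ is a subtree of $F(Q)$ by (b). Moreover, atoms of $P$ that contain $X$ are mapped to atoms of $Q$ of the same arity that contain $X$. ■

**Theorem 7** *Every thin query is equivalent to a subquery that is an item set, a tree with at most three atoms, or a zigzag. This subquery can be found in polynomial time.*

**Proof** Let $Q$ be thin and not an item set, and let $\varphi$ be the map onto its fold. If every atom of $F(Q)$ has a preimage containing $X$, choose one for each. They form a copy of $F(Q)$ inside $Q$, and we are done.

Otherwise some atom $B$ of $F(Q)$ has no preimage containing $X$. As $Q$ is linked, $X$ occurs in a non-unary atom, with image $R$ say. Then $F(Q)$ consists of the key atom, $R$ and $B$. By thinness $R$ is binary. Since $F(Q)$ is a tree, $B$ shares exactly one variable $v$ with $R$.

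Let $\delta(y)$ be the least number of preimages of $R$ that form a path from $X$ to $y$, with $\delta(y)=\infty$ if there is no such path. Take a shortest such path $x_0,\dots,x_\ell$ to a variable of some preimage $e$ of $B$. Together with $key(X)$ and $e$ it forms a zigzag.

Map every preimage of $B$ to $e$. Map a variable $y$ of a preimage of $R$ to $x_{\delta(y)}$ if $\delta(y)\le\ell$. If $\delta(y)>\ell$, map it to whichever of $x_{\ell-1},x_\ell$ has the same image under $\varphi$ as $y$.

A variable covered by both rules has $\varphi(y)=v$ and $\delta(y)\ge\ell$, so both rules send it to $x_\ell$. On the two variables of a preimage of $R$, the values of $\delta$ differ by one or are both infinite. These variables therefore go to consecutive variables of the path. Their positions are correct because $\varphi$ is preserved. So $Q$ subsumes the zigzag. ■

For the next theorem, order the atoms of a query by layer, with the key atom first. The *parent* of a variable other than $X$ is the first atom that contains it. As parent of an atom we choose one of its variables in the previous layer. The ancestors of a node then form a shortest path to $X$.

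**Theorem 8** *Let $Q$ be thick.*

*(a) $Q$ has a thick subquery that consists of the key atom, at most $r+4$ other atoms, and the atoms that are their ancestors.*

*(b) There is a thick plan $T\succeq Q$ with $|T|\le|Q|$ in which all atoms but the last form a thin tree.*

**Proof** Let $e_1,e_2,\dots$ be the atoms in order, let $Q_i=\{e_1,\dots,e_i\}$, and let $Q_j$ be the first thick prefix.

Suppose that $Q_{j-1}$ is an item set with at least four atoms. Then $e_j$ is not unary and contains $X$. The atoms $e_1,e_2,e_3,e_j$ have four different predicates, and they satisfy both claims.

Otherwise $F(Q_{j-1})$ is a tree with at most three atoms. Mark the following atoms of $Q_{j-1}$:

- one preimage of each atom of $F(Q_{j-1})$ other than the key atom;
- one atom of largest arity among those that contain $X$;
- the parent of each variable other than $X$ that $e_j$ shares with $Q_{j-1}$.

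These are at most $r+3$ atoms. Let $W$ consist of the key atom, the marked atoms and their ancestor atoms.

In each atom of $W$, keep its parent and the variables of which it is the parent. Replace every other argument by a new variable. The atoms of $W$ have no repeated arguments, so this gives a tree $U\succeq Q_{j-1}$. It is thin by Theorem 6(c). Put $T=U\cup\{e_j\}$.

The map $F(U)\to F(Q_{j-1})$ is injective by Theorem 6(b), and it is onto by the first kind of mark. By the third kind, $e_j$ is attached to the two folds at corresponding variables. Hence $T$ and $Q_j$ have the same fold. By the second kind, the largest arity at $X$ is the same in both. So $T$ is thick. As $T\succeq W\cup\{e_j\}$, the latter is thick too, which proves (a).

To obtain a plan, start with the key atom. List the paths from $X$ to the marked atoms of $U$ one after another, skipping atoms already listed, and end with $e_j$. Only the key atom, the first new atom of each path and $e_j$ can fail to be plain. ■

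### 4.2 Thick queries have many generalizations

Suppose that an atom $e$ with predicate $p$ has the variable $x$ at position $i$, and that $j$ is another position. We say that $e$ *gives the direction* $(p,i,j)$ at $x$. A *link* of this direction between variables $u$ and $v$ consists of two $p$-atoms. They have $u$ and $v$ respectively at position $i$, a common new *middle variable* at position $j$, and distinct new variables elsewhere. A link joins $u$ to $v$ by a path of length four.

To *expand* $x$, we replace it by several copies and distribute its occurrences over them. We then add links, of directions at $x$, that connect all the copies.

An expansion of $T$ subsumes $T$: send the copies to $x$, and each link to the atom that gives its direction. It also has the same fold as $T$. Indeed, folding the links identifies all the copies. What is left of a link then folds into the atom that gives its direction, without identifying any variables of $T$.

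We need a variable at which an expansion cannot be undone by reduction.

**Definition 9** *Take a variable $x$ and one or two different directions at $x$. Choose for each direction an atom that gives it, and let $E$ be the set of chosen atoms. An atom containing $x$ is firm if it is not in $E$, or if it shares a variable other than $x$ with another atom. These data form a site if there are one direction and at least three firm atoms, or two directions and at least two firm atoms.*

**Theorem 10** *A thick query $T$ without cycles of length at most $20$ has a site. If $X$ occurs in an atom of arity three or more, there is a site at $X$ whose two directions are given by that atom.*

**Proof** No atom has repeated arguments, and any subquery with at most three atoms is a tree. By Theorem 6(a), $T$ has at least three atoms. We take the first of the following cases that applies.

1. *$X$ occurs in an atom $e$ of arity three or more.* Take two directions given by $e$. The key atom is firm. Either a third atom contains $X$ and is firm, or $e$ shares another variable and is firm.

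2. *Some variable $x$ occurs in at least three atoms.* One of them is not unary, since $T$ is linked and is not an item set. If $x$ occurs in four or more atoms, any direction will do. Suppose that it occurs in exactly three. Then $T$ has a fourth atom, as otherwise it would be thin. So one of the three shares a variable other than $x$. Take a direction given by that atom.

3. *Some atom $e$ of arity three or more has two shared variables.* Let $x$ be one of them, and take two directions given by $e$. Both atoms that contain $x$ are firm.

4. *Otherwise* $T$ is a chain made of the key atom, binary atoms $g_1,\dots,g_\ell$ and one final atom. It is not a zigzag. So some $g_h$ and $g_{h+1}$ differ in predicate or in the position of their common variable. They give two directions at that variable, and both are firm. ■

**Theorem 11** *For every $\varepsilon>0$ there is an $h_0$, depending only on $\varepsilon$ and $r$, with the following property. For all $h\ge h_0$, every thick query $Q$ is subsumed by at least $h^{(1-\varepsilon)h}$ pairwise inequivalent queries with at most $|Q|+h$ atoms.*

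The idea is to insert a graph at a site of a minimal thick query. Minimality forces the reduced form to keep the surroundings of the site, and these in turn hold the whole graph in place.

**Proof** *Preparation.* Start with the plan of Theorem 8(b), and let $e$ be its last atom. If $e$ is unary, the plan is a tree. Otherwise treat each position of $e$ in turn. Expand the variable at that position into a path of three links, of a direction given by $e$ at that position. One end of the path receives this occurrence in $e$, and the other end receives all other occurrences.

Every cycle now passes through $e$ and two of these paths, so it has length more than $20$. The fold and the largest arity at $X$ have not changed, so the query is still thick.

Let $T$ be a thick subquery of the result that is minimal under inclusion. Then $T\succeq Q$ and $|T|\le|Q|+6r$. Since we started from a plan, each variable of $T$ occurs in $O(1)$ atoms.

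Take a site of $T$ at a variable $x$, using the second statement of Theorem 10 if it applies. Call its first direction $(p,i,j)$ *red*, and its second direction, if there is one, *blue*. Choose firm atoms $f_0,f_1,f_2$ if there is one direction, and $f_0,f_1$ if there are two.

*Construction.* Let $t$ be large and let $Z\subseteq\{0,\dots,t-1\}^2$. Expand $x$ into copies $a_0,a_1,a_2$, the *terminals*, and $v_0,\dots,v_{6t-1}$. The occurrence in $f_l$ goes to $a_l$, and all other occurrences go to $a_0$. Write $V_l=\{v_q:q\equiv l \pmod 3\}$. Add:

- a red link between $v_q$ and $v_{q+1}$, for each $q<6t-1$;
- a red link between $a_l$ and each $v_q\notin V_l$, for $l=0,1,2$;
- if there are two directions, blue links from $a_2$ to $a_0$ and to $a_1$.

Let $w_\beta$ be the middle variable of the link between $a_2$ and $v_{3t+3\beta+1}$. For each $(\alpha,\beta)\in Z$ add a *chord*. This is a $p$-atom with $v_{3\alpha}$ at position $i$, $w_\beta$ at position $j$, and new variables elsewhere.

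Call the result $Y$. The atoms inherited from $T$ are called *old*. We have
$$|Y|\le|Q|+6r+36t+2+|Z|. \tag{1}$$

As for any expansion, there is a substitution $\pi$ of $Y$ onto $T$. It treats the chords like the atoms of red links. Each chord folds into a link, so $F(Y)=F(T)$. If $X$ occurs in an atom of $T$ of arity three or more, then the key variable of $Y$ is a terminal, and $p$ has arity three or more. Hence $Y$ is thick.

Let $Y'=Y\rho$ be a reduced subquery of $Y$, where $\rho$ fixes the variables of $Y'$. We will show that $Y'$ almost determines $Z$.

*The terminals of the firm atoms are fixed.* The image $Y'\pi$ is a subquery of $T$ subsumed by $Y$, so it is thick. By minimality it equals $T$. An atom of $T$ outside $E$ has only one preimage under $\pi$, which therefore lies in $Y'$.

Let $g_l=f_l$ if $f_l\notin E$. Otherwise let $g_l$ be another atom that shares a variable other than $x$ with $f_l$. That atom does not contain $x$, as $T$ has no short cycles. In both cases $g_l\notin E$, so $\rho$ fixes $g_l$.

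Let $f_{l'}$ be another of the chosen firm atoms. In $Y$ there is a walk from $g_l$ to $g_{l'}$ of length at most $3+8+3=14$, through $a_l$, two red links and $a_{l'}$. Its image under $\rho$ is a walk in $Y'$ with the same ends.

Suppose that this image misses $a_l$. Follow it from $g_l$ until it first meets a copy of $x$, or else to its end. Up to that point it uses only old atoms. If it meets a copy, it comes from an old atom other than $f_l$. In either case, adding at most two edges at each end gives a walk in $T$ that avoids $x$ and leads from $f_l$ to a different atom containing $x$. This walk has length at most $18$, so $T$ has a cycle of length at most $20$, a contradiction. Hence $a_l$ occurs in $Y'$ and is fixed by $\rho$.

*All copies are fixed.* Call variables $u,v$ *red-related* if they occur at position $i$ of two $p$-atoms, possibly equal, that agree at position $j$. Define *blue-related* in the same way. The substitution $\rho$ preserves both relations.

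A terminal $a_l$ is red-related to itself, to all $v_q\notin V_l$, and possibly to further variables through two old atoms. Chords add nothing to this list, since $a_2$ is already related to all of $V_0$. Blue links add nothing either: if one of their atoms has predicate $p$ and a terminal at position $i$, then the variable at position $j$ occurs nowhere else.

Old atoms cannot relate two different terminals, nor relate one variable to two different terminals. Either would give a cycle of length at most eight in $T$. Therefore, for $\{l,l',l''\}=\{0,1,2\}$,
$$V_l\text{ is the set of variables red-related to both }a_{l'}\text{ and }a_{l''}. \tag{2}$$

If there are two directions, the same argument shows that $a_2$ is the only variable blue-related to both $a_0$ and $a_1$. So in all cases $\rho$ fixes the three terminals. By (2), it maps each $V_l$ into itself.

Draw an arc from $u\in V_l$ to $v\in V_{l+1 \bmod 3}$ whenever they are red-related. The arcs are exactly
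$$v_q\to v_{q+1}\qquad\text{and}\qquad v_{3\alpha}\to v_{3t+3\beta+1}\ \text{ for }(\alpha,\beta)\in Z.$$
Every arc increases the index. So $v_0\to\dots\to v_{6t-1}$ is the only directed walk with $6t$ nodes. As $\rho$ preserves arcs, it fixes every $v_q$.

*Counting.* It follows that $Y'$ contains all the copies, with the same red relation between them as in $Y$. From $Y'$ and the ordered triple of terminals we can recover the sets $V_l$ by (2). From these we recover the arcs, the numbering of the $v_q$, and finally $Z$.

Each terminal has at least $2t$ red links to variables in $V_1\cup V_2$. Such a link is the only pair of atoms that relates its ends, so it belongs to $Y'$. Every other variable occurs in at most $t+O(1)$ atoms. For large $t$, the terminals are thus the three variables of $Y'$ that occur in the most atoms. Consequently at most six sets $Z$ give the same equivalence class.

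Take $t=\lfloor h/\log h\rfloor$ and use all sets $Z$ of size $z=h-6r-36t-2$. By (1), the queries have at most $|Q|+h$ atoms. The number of classes is at least
$$\frac16\binom{t^2}{z}\ \ge\ \frac16\left(\frac{t^2}{h}\right)^{z}=h^{(1-o(1))h},$$
where the $o(1)$ depends only on $h$ and $r$. ■

**Corollary 12** *$b^b\le(2N)^{O(1)}$, and hence $b=O(\lambda)$.*

**Proof** This is clear for bounded $b$. Otherwise apply Theorem 11 to a frequent thick query of size $m$, with $h=b-2$ and $\varepsilon=1/2$. The generalizations obtained are frequent and have at most $k$ atoms. ■

### 4.3 The cost of counting and of θ-subsumption

**Theorem 13** *Let $Q$ be a frequent thick query with at most $k$ atoms, reduced or not.*

*(a) Any $h$ consecutive layers of $Q$ contain $O(h+b)$ nodes.*

*(b) $Q$ uses at most $b+2$ predicates.*

*(c) The algorithm of Figure 1 matches $Q$ against any atom set of size $n'$ and degree $d'\ge2$ in time $(kn')^{O(1)}(d')^{O(b)}$. This remains true if the images of some variables are prescribed.*

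**Proof** Let $W$ be the thick subquery of Theorem 8(a). It is frequent, so it has at least $m$ atoms. Hence fewer than $b$ atoms of $Q$ lie outside $W$. Each layer contains at most $r+5$ atoms of $W$, and each atom is the parent of at most $r$ variables. This gives (a).

The first $m-1$ atoms of $Q$ form a thin query. It cannot be an item set with four or more atoms. In that case its first three atoms, together with a non-unary atom of $Q$ containing $X$, would form a frequent thick query of size $4<m$. So it has at most three predicates. At most $b-1$ atoms remain, which gives (b).

For (c), fix a layer $L_i$ and put $i'=\max\{0,i-2b-2\}$. If $i'>0$, the path from a node of $L_i$ to its ancestor in $L_{i'}$ contains more than $b$ atoms. One of them is in $W$, so this ancestor is an atom of $W$ or the parent of one. Thus the nodes of $L_i$ have only $O(1)$ ancestors in $L_{i'}$ altogether. The same is trivially true if $i'=0$.

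A member of $S_i$ extends to a consistent mapping of all earlier layers. There are $(n')^{O(1)}$ choices for the images of the ancestors in $L_{i'}$. By (a), there are $O(b)$ nodes on the paths from these ancestors to $L_i$. Once the image of its parent is known, each such node has at most $d'+1$ possible images. Hence $|S_i|\le(n')^{O(1)}(d')^{O(b)}$.

Each member of $S_i$ has at most $(d'+1)^{|L_{i+1}|}=(d')^{O(b)}$ extensions to try. Prescribing images only makes the tables smaller. ■

**Corollary 14** *For bounded arity, every database and every threshold, the following holds for frequent linked queries with at most $k$ atoms. Any two can be tested for θ-subsumption, and any one can be reduced, in time $(kN)^{O(1)}$. The graph of a reduced one has pathwidth $O(\lambda)$.*

**Proof** By Theorem 7, a thin query can be replaced by an equivalent tree. Matching this tree and reducing it take polynomial time, and it has bounded pathwidth. A thick query never subsumes a thin one.

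Suppose that both queries are thick. The target has degree $O(b)$ by Theorem 13(a). By Theorem 13(c) and Corollary 12, the test takes time $k^{O(1)}b^{O(b)}=(kN)^{O(1)}$.

To reduce a thick query $Q$, match it against each set $Q\setminus\{e\}$. If a match is found, replace $Q$ by its image and repeat.

Finally, the sets $L_i\cup L_{i+1}$ form a path decomposition of width $O(b)$. ■

### 4.4 REAPER finds every query

**Theorem 15** *REAPER outputs exactly one reduced query from each equivalence class of frequent queries with at most $k$ atoms.*

**Proof** Step 1 covers the thin classes, by Theorem 7. Every query inserted later is frequent and has at most $k$ atoms. It is subsumed by a seed, so it is thick. The members of $L$ are reduced and pairwise inequivalent.

Let $Q$ be a frequent thick query with at most $k$ atoms. By Theorem 8(b), some seed subsumes $Q$, and so does some member of $L$. Choose a most specific $C$ among the members of the final list that subsume $Q$. If $C\succeq P\succeq Q$ and $P$ was passed to Insert, then $P\succeq C$ by this choice. Let $C\theta\subseteq Q$.

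Suppose that $\theta$ identifies two variables. Identifying just these two gives a query $P$ with $C\succeq P\succeq Q$, which is inserted in step 3(a). So $P\succeq C$. This yields a non-injective substitution of $C$ into itself, which is impossible as $C$ is reduced. We may therefore assume that $C\subseteq Q$.

Divide $Q\setminus C$ into its connected parts, where only variables outside $C$ count as connections. Since $Q$ is linked, each part $B$ can be ordered as a bridge over $C$. All intermediate queries are subqueries of $Q$, so step 3(b) inserts $C\cup B$. Hence $C\cup B\succeq C$.

The substitution that shows this acts on $C$ as an automorphism. After composing it with the inverse of that automorphism, we may assume that it fixes $C$. Different parts share only variables of $C$, so their substitutions combine into one of $Q$ into $C$. Thus $Q$ is equivalent to $C$. ■

**Theorem 16** *There are $(nkN)^{O(1)}$ seeds. They can be listed in time $(nkN\cdot\min\{2^m,n^s\})^{O(1)}$.*

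**Proof** Call a variable of a plan *special* if it occurs in an atom that is not plain. Call an atom special if it contains a special variable. There are $O(1)$ of each. The other atoms form $O(1)$ runs, in which each atom shares variables only with its predecessor and its successor. A plan has $O(1)$ unary atoms, because a unary atom other than $e_1$ cannot be followed by a plain atom. It follows that a thin plan has a fold with $O(1)$ atoms, and that a seed has $O(1)$ predicates.

*The number of seeds.* Let $C$ be a reduced equivalent subquery of a seed $T$. Up to renaming there are at most $N$ choices for $C$. As $C$ is thick, $T\setminus C$ has fewer than $b$ atoms.

Since $C$ is linked, the atoms that it omits from one run are consecutive. So $T\setminus C$ shares only $O(1)$ variables with $C$. Given $C$, we can choose these variables, the predicates and the omitted atoms in $(nk)^{O(1)}b^{O(b)}$ ways.

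A query has $k^{O(1)}$ plans. Indeed, once the atoms that are not plain and their places are known, each plain atom is the only remaining atom that contains a variable introduced by its predecessor. Corollary 12 now gives the bound.

*First method.* There are $(nk)^{O(1)}2^{O(k)}$ plans with at most $k$ atoms and $O(1)$ predicates. Each can be counted in polynomial time: try all images of the atoms that are not plain, and match the remaining forest. As $2^k\le2^m2^b$, testing all of them takes time $(nkN2^m)^{O(1)}$.

*Second method.* Build plans atom by atom, and continue a prefix only if it can be completed to a seed. This takes $(nk)^{O(1)}$ completion tests per seed, plus one initial test.

Completion can be tested by the following nondeterministic procedure. Guess $s$ different key values and the numbers of the special variables. Go through the plan, reading the prefix and guessing the rest. For each atom, guess the $s$ facts to which it is mapped. Remember only:

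- the numbers of atoms, of atoms that are not plain, and of variables so far;
- the last atom, and all unary and special atoms;
- the fold of the atoms so far;
- for each variable of a remembered atom, its $s$ values and its image in the fold.

Any earlier variable that occurs in the next atom is among those remembered. So this information suffices to check the conditions on plans and names, to check the $s$ substitutions, and to update the fold. Accept if the plan first becomes thick at or after the end of the prefix, and has at most $k$ atoms at that point.

The procedure has $(kn^s)^{O(1)}$ states. Searching its state graph therefore decides completion in time $(kn^s)^{O(1)}$.

We run the two methods side by side and stop when one of them finishes. ■

**Theorem 17** *For each $C$ in $L$, there are $(kN)^{O(1)}$ bridges $B$ such that $C\cup B$ is a frequent query with at most $k$ atoms.*

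**Proof** Put $P=C\cup B$, and call the variables of $C$ that occur in $B$ *attachments*. The bridge is connected and has fewer than $b$ atoms. So the attachments lie in $2b+1$ consecutive layers of $P$. By Theorem 13(a), only $O(b)$ nodes of $C$ are within distance $2b$ of an attachment, where distance is measured in $C$.

Choose a maximal set $A$ of attachments whose pairwise distances in $C$ exceed $2b$. If $|A|\ge2$, the balls of radius $b$ around them are disjoint, and each has more than $b$ nodes because $C$ is connected. Hence $|A|=O(1)$, and there are $k^{O(1)}$ possibilities for $A$. By maximality, every attachment is one of the $O(b)$ nodes within distance $2b$ of $A$.

Equivalent queries use the same predicates. So there are at most $N$ possibilities for the set of predicates of $P$. By Theorem 13(b), this set has at most $b+2$ members.

Given this set and $A$, each predicate and each argument in $B$ can be chosen in $O(b)$ ways. The total is $Nk^{O(1)}b^{O(b)}$, which is $(kN)^{O(1)}$ by Corollary 12. ■

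**Proof of Theorem 4** Correctness is Theorem 15. Step 1 runs APRIORI and handles $(nk)^{O(1)}$ further queries, each in polynomial time. The seeds are found by Theorem 16.

The list $L$ has at most $N$ members. Each has $O(k^2)$ identifications and, by Theorem 17, $(kN)^{O(1)}$ frequent bridges. Each bridge has $(nk)^{O(1)}$ extensions by one atom. So there are $(nkN)^{O(1)}$ candidates, frequent or not.

Every candidate of step 3 comes from a frequent thick query by one identification or one added atom. To count it, try all values for the identified variables, or all facts for the added atom, and apply Theorem 13(c). This takes time $(nk)^{O(1)}d^{O(b)}$. A call of Insert takes time $(kN)^{O(1)}$ by Corollary 14. As $b=O(\lambda)$, the general bound follows.

The cases of fixed $s$ and $m=O(\log n)$ are immediate. If $k\ge2m$, then $2^m\le2^b\le(2N)^{O(1)}$.

Finally, let $d\le(\log n)^{O(1)}$. If $b\le\sqrt{\log n}$, then $d^{O(b)}\le n^{O(1)}$. Otherwise $d^{O(b)}\le b^{O(b)}\le(2N)^{O(1)}$. ■

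### 4.5 What θ-subsumption saves

Theorem 11 also shows how much is lost if, as in FARMER, queries are never compared. Consider a generator that numbers variables by first appearance and lets each added atom contain an earlier variable. Its only other rule is that the lowest variable number in an atom may not decrease from one atom to the next. Every query can be written in this way: take the variables in order, and list the remaining atoms of each.

**Corollary 18** *Fix a threshold and a database with predicates of arity at most two in which some thick query is frequent. As $k\to\infty$, we have $N=k^{(1+o(1))k}$, and this generator produces only $N^{1+o(1)}$ sequences of at most $k$ atoms.*

**Proof** Theorem 11 gives $N\ge k^{(1-o(1))k}$. For the fixed database, the lowest variables, their positions and the predicates can be chosen in $c^k$ ways, for some constant $c$. The other arguments can be chosen in at most $(k+1)^k$ ways. This bounds both the number of sequences and $N$. ■

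## 5. Lower bounds

Theorem 4 has two factors that are not polynomial. In this section we show that neither can be removed. The Exponential Time Hypothesis (ETH) states that for some $\varepsilon>0$, 3-SAT with $\ell$ variables cannot be decided in time $O(2^{\varepsilon\ell})$. It implies the same statement with the number of clauses in place of $\ell$ (Impagliazzo et al., 2001).

**Thresholds** The first reduction uses the familiar hardness of finding a word accepted by many automata (Kozen, 1977). The additional point is that the rest of the output stays small.

**Theorem 19** *Consider databases of degree four with two binary predicates and one unary predicate, and queries without constants. The threshold $s$ and the bound $k$ are part of the input. Unless P = NP, the mining task has no output-polynomial algorithm. Under ETH, it cannot be solved in time $2^{o(m)}(nkN)^{O(1)}$, nor in time $f(s)(nkN)^{o(s)}$ for any function $f$. This holds even if all queries to be output are trees.*

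**Proof** Take a 3-CNF formula with $\ell$ variables and $M$ clauses, and divide the clauses evenly into $s$ groups. For each group build a decision tree, whose root is a key value. Its nodes at depth $h$ are the assignments to those of the first $h$ variables that occur in the group.

A node at depth $h<\ell$ has two transitions to depth $h+1$. The transition labelled $p$ sets the next variable to true, and the one labelled $q$ sets it to false. They lead to the same node if that variable does not occur in the group. A $p$-transition from $u$ to $u'$ is stored as $p(u,z),p(u',z)$ with a new value $z$, and likewise for $q$. Add $goal(u)$ for each node at depth $\ell$ that satisfies its group. Take threshold $s$ and $k=2\ell+2$.

A frequent query without $goal$ subsumes the thin query $\{key(X),p(X,Y),q(X,Z)\}$. By Theorems 6 and 7, such queries form $O(k)$ classes, all represented by trees.

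A frequent query with $goal$ contains a path from $X$ to a goal atom. Its image leads from a root to depth $\ell$, so the path has at least $2\ell$ binary atoms. If the query has at most $k$ atoms, it consists of exactly this path and the two unary atoms, and it follows $\ell$ transitions downwards. It thus spells a truth assignment. Conversely, each assignment gives such a query, and that query holds at a root exactly if the assignment satisfies the group.

So the formula is satisfiable if and only if the output contains $goal$. If it is not satisfiable, then $N=O(k)$. Run a mining algorithm for the time it is allowed when $N=O(k)$. The formula is satisfiable exactly if the algorithm outputs $goal$ or fails to finish.

With one clause per group, $n$ is polynomial and $m\le2\ell+2$. This gives the first two claims. For the third, we may assume $\ell\le3M$, and we have $n=O(s\ell\,8^{\lceil M/s\rceil})$. For any $\varepsilon>0$, a large enough constant $s$ would then decide satisfiability in time $O(2^{\varepsilon M})$. ■

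**Counting** In *partitioned subgraph isomorphism* we are given a graph $H$, and a graph $G$ whose vertices are divided into one class for each vertex of $H$. We must choose a vertex from each class so that adjacent vertices of $H$ receive adjacent vertices of $G$. Marx (2010) proved that under ETH this cannot be decided in time $f(H)|G|^{o(h/\log h)}$ for any function $f$, where $h$ is the number of edges of $H$.

**Theorem 20** *Under ETH, the mining task cannot be solved in time $f(k,N)\,n^{o(\log N/(\log\log N)^2)}$ for any function $f$, even for $s=1$ and binary predicates.*

**Proof** We may assume that $H$ has no isolated vertices. Use one key value $\tau$, and a fact $in(\tau,x)$ for each vertex $x$ of $G$. For each edge $uv$ of $H$, a predicate $e_{uv}$ stores the edges of $G$ between the classes of $u$ and $v$. Queries use no constants, and $k=3h+1$.

The instance has a solution exactly if the query made of $key(X)$, all $in(X,Y_u)$ and all $e_{uv}(Y_u,Y_v)$ is frequent. This can be read from the output in time depending only on $h$.

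There are $h+2$ predicates, so $N\le h^{O(h)}$. The stated running time would therefore be $f'(h)|G|^{o(h/\log h)}$ for some function $f'$. ■

Since $d\le n$, the exponent $O(\lambda)$ in Theorem 4 is thus optimal up to a factor $\log\log N$.

**Object identity** For comparison, we recall the Hamiltonian path argument from graph mining (Horváth et al., 2007). Let the database consist of a directed path and a directed graph $G$, each with $\ell$ nodes. The key values are the first node of the path and one node $\tau$ of $G$. Take $s=2$ and $k=\ell$.

Under object identity, the only frequent queries are directed paths starting at $X$, so there are at most $\ell$ of them. The longest is frequent exactly if $G$ has a Hamiltonian path from $\tau$. This question is NP-complete for bounded degree: take the Hamiltonian circuit problem for cubic graphs (Garey et al., 1976), direct each edge both ways, and split one vertex into a source and a sink.

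So for threshold two and bounded degree, mining under object identity is not output-polynomial unless P = NP. By Theorem 4, mining under θ-subsumption is.

## 6. Conclusions and further work

We have given nearly matching upper and lower bounds for finding all frequent linked queries up to a given size, over predicates of bounded arity. Measured against the output, θ-subsumption between queries has polynomial cost. The superpolynomial costs lie elsewhere. One is counting in databases of high degree, which is quasi-polynomial. The other is finding the first thick queries that many key values have in common.

These are worst-case results. The exponents are large, and we have not implemented REAPER. Several questions remain open.

- **Mode declarations.** Our number $N$ counts all linked queries. Modes may exclude the generalizations built in Theorem 11, so our bounds do not carry over to the smaller output of an arbitrary bias. It would be useful to know for which biases they do.
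- **Arity.** Our exponents depend on $r$. We do not know whether Corollary 14 holds when the arity is part of the input.
- **The remaining gap.** Theorems 4 and 20 differ by a factor $\log\log N$ in the exponent. It comes from the factor $\log h$ in the bound of Marx (2010).
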